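# The exact minimax risk for the reconstruction of a multifractal function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function of $d$ variables is observed in Gaussian white noise of level $\varepsilon$. It belongs to a Besov domain: it has smoothness $s(1/p)$ in $L^p$ for every $p$, where $s$ is a concave scaling function. Gloter and Hoffmann found the exponent of the minimax $L^\pi$-risk, leaving a logarithmic gap and one regime open. We determine the order of the risk for every scaling function and every $1\le\pi<\infty$. The missing factor is a Laplace integral over the singularity spectrum, and it depends on the curvature of $s$. For a smooth scaling function with non-zero curvature, the true rate is the geometric mean of the two known bounds.

For periodic signals we also obtain the exact constant whenever $s$ is not affine near its critical point. A single estimator, which uses neither $s$ nor the radius of the class, attains all these rates and constants. The parametric rate holds if and only if $s'(\infty)>d\pi/2$.

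*Keywords:* multifractal analysis; Besov domain; exact minimax constant; adaptive estimation; block thresholding.

*Mathematical Subject Classification:* 62G05; 62G20.

# 1 Introduction

Let $f$ be an unknown function on a $d$-dimensional domain $\mathcal D$, observed through $Y_\varepsilon=f+\varepsilon\dot W$, where $\dot W$ is a Gaussian white noise. In an orthonormal wavelet basis $(\psi_\lambda)$ the data are

$$\hat f_\lambda=f_\lambda+\varepsilon\xi_\lambda,\qquad f_\lambda=\langle f,\psi_\lambda\rangle, \tag{1.1}$$

with independent standard normal $\xi_\lambda$. A multifractal signal is modelled by requiring that $f$ lie in

$$\mathcal M(s,r):=\big\{f:\ \|f\|_{B^{s(1/p)}_{p,\infty}}\le r\ \text{ for all }0<p\le\infty\big\}.$$

For $1\le\pi<\infty$ (the letter $\pi$ always denotes this exponent), set

$$\mathcal E_\pi(\widehat f):=\sup_{f\in\mathcal M(s,r)}\mathbb E\big[\|\widehat f-f\|_\pi^\pi\big]^{1/\pi},\qquad \mathcal R_\pi:=\inf_{\widehat f}\mathcal E_\pi(\widehat f),\qquad L:=\log\frac1\varepsilon .$$

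We study $\mathcal R_\pi$ as $\varepsilon\to0$, with $s,r,\pi$ fixed. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided inequalities up to constants independent of $\varepsilon$ and $f$. The symbol $\sim$ means that the ratio tends to $1$.

## 1.1 The known bounds

The problem was posed by Gloter and Hoffmann [9], building on Jaffard's work on the Frisch–Parisi conjecture [11]. Suppose that $s(0)>0$ and $s'(\infty)<d\pi/2$, and let $p^\star$ solve $p\,(2s(1/p)+d)=d\pi$. Theorems 3.4 and 3.5 of [9] state that

$$(\varepsilon\sqrt L)^{1-p^\star/\pi}\ \lesssim\ \mathcal R_\pi\ \lesssim\ (\varepsilon\sqrt L)^{1-p^\star/\pi}\,L^{1/\pi}. \tag{1.2}$$

If the left derivative of $s$ vanishes at $1/p^\star$, the factor $\sqrt L$ is absent from the lower bound. If $s$ is constant near that point, the factor $L^{1/\pi}$ is absent from the upper bound. The two bounds match in none of these cases. For $s'(\infty)\ge d\pi/2$, an essentially parametric rate is conjectured in [9, Remark 3.7].

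## 1.2 Related work

Much more is known for a single Besov ball. The dense, sparse and critical regimes are studied in [3, 7], and an additional logarithm in the critical regime appears in [7]. Adaptation without logarithmic loss in the dense regime is due to Juditsky [13]; see also [12, 16], and [17] for anisotropic classes and a survey. Under quadratic loss, the asymptotic minimax risk and its adaptive attainment are treated in [6, 18]. Fraysse [8] shows that the minimax exponent is also the generic exponent for thresholding. The scaling function of a single ball is piecewise affine, so curvature plays no part in these works. To our knowledge, (1.2) has remained the best result for general Besov domains, and we claim no novelty for the rates on a single ball.

We use several existing ideas. The sharp sparse threshold goes back to Donoho and Johnstone [5]. Our estimator combines the counting rule of false discovery rate thresholding [1] with thresholding of blocks [10] and of overlapping neighbourhoods [2]. We pass from coefficients to $L^\pi$-norms by the Temlyakov property, as in [14] and [9]. The expression of a minimax constant through a deterministic extremal problem has a precedent under uniform loss [15, 4].

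## 1.3 Organisation and results of the paper

Section 2 attaches to $s$ a Laplace integral $\Phi(L)$. The results are stated in Section 3.

Theorem 3.1 gives $\mathcal R_\pi^\pi\asymp\varepsilon^{\pi-p^\star}(1+\Phi(L))$ when $s'(\infty)\le d\pi/2$, and $\mathcal R_\pi\asymp\varepsilon$ otherwise. It also weakens the condition $s(0)>0$ to $s(1/\pi)>0$.

Theorem 3.2 concerns periodic signals. It shows that our adaptive estimator is asymptotically minimax, constant included, outside the parametric regime and the dense and sparse regimes familiar from single balls. It also computes the risk when $s$ is not affine near $1/p^\star$. Theorem 3.4 restates this in terms of the singularity spectrum: the minimum over Hölder exponents found in [9] becomes an integral.

Section 4 contains examples. When $s$ is smooth and $s''(1/p^\star)<0$, we find

$$\mathcal R_\pi\sim C\,(\varepsilon\sqrt L)^{1-p^\star/\pi}\,L^{1/(2\pi)}$$

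and identify $C$. Other scaling functions produce every power of $L$ between the two sides of (1.2). The proofs are in Section 5, with three auxiliary results proved in Section 6.

# 2 Besov domains and their Laplace integral

## 2.1 Wavelet bases and function classes

Let $\mathcal D$ be a bounded domain of $\mathbb R^d$ or the torus $\mathbb R^d/\mathbb Z^d$. Write $|\lambda|=j$ for the level of $\lambda$, and $\Lambda_j$ for the set of indices of level $j\ge-1$. Fix $c_{\mathcal D}\ge2$ such that

$$\operatorname{Card}\Lambda_j\le n_j:=(c_{\mathcal D}2^j)^d.$$

Fix also an orthonormal basis of $L^2(\mathbb R^d)$ made of bounded, compactly supported wavelets $2^{jd/2}\psi^{(e)}(2^jx-k)$. We call these the *standard wavelets*.

**Assumption 2.1.** *There are a constant $C$, points $z_\lambda$ and a dyadic cube $Q_0\subset\mathcal D$ with the following properties.*

- *If $|\lambda|=j$, then $\|\psi_\lambda\|_\infty\le C2^{jd/2}$ and $\psi_\lambda$ is supported within distance $C2^{-j}$ of $z_\lambda$.*
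- *A ball of radius $2^{-j}$ contains $z_\lambda$ for at most $C$ indices $\lambda\in\Lambda_j$.*
- *Every standard wavelet of level $j\ge0$ supported in $Q_0$ is one of the $\psi_\lambda$, $\lambda\in\Lambda_j$.*

This is assumed throughout, and holds for the usual compactly supported constructions. In the *periodic setting*, $\mathcal D$ is the torus and the basis consists of the constant function and the periodised standard wavelets.

We use the same norm as [9]:

$$\|f\|_{B^s_{p,\infty}}:=c_{\mathcal D}^{-d/2}\sup_{j\ge-1}\,n_j^{s/d+1/2-1/p}\Big(\sum_{\lambda\in\Lambda_j}|f_\lambda|^p\Big)^{1/p}.$$

The function $s:[0,\infty)\to\mathbb R$ is assumed continuous and concave, with slopes in $[0,d]$, as is the case for scaling functions [9, Lemma 2.2]. We also assume $s(1/\pi)>0$. The wavelet series of each $f\in\mathcal M(s,r)$ then converges in $L^\pi$. If $f\notin L^2$, the observation is understood as (1.1).

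Put

$$\kappa:=\frac{d\pi}2,\qquad \bar r:=r\,c_{\mathcal D}^{d/2},\qquad w_j:=n_j^{\pi/2-1}\ \ (j\in\mathbb Z),\qquad w_\lambda:=w_{|\lambda|},$$

and

$$G(p):=\frac{p\,(2s(1/p)+d)}{d\pi}-1\quad(p>0),\qquad G(0):=\frac{s'(\infty)}{\kappa}-1 .$$

The function $G$ is concave and continuous, with $G(0)\ge-1$ and $G(\pi)>0$. A function $f$ belongs to $\mathcal M(s,r)$ if and only if

$$w_j\sum_{\lambda\in\Lambda_j}|f_\lambda|^p\le\bar r^{\,p}\,n_j^{-\pi G(p)/2}\qquad\text{for all }j\ge-1,\ 0\le p<\infty. \tag{2.1}$$

Here and below $0^0=0$. The conditions for $p=0$ and $p=\infty$ are limits of the others.

## 2.2 The critical window

Assume in this subsection that $s'(\infty)\le\kappa$. Then $G$ has a unique zero $p^\star$ in $[0,\pi)$, and $p^\star=0$ exactly when $s'(\infty)=\kappa$. Define

$$\gamma:=\frac{\pi-p^\star}2,\qquad F_a(p):=(a+p^\star)G(p)-(p-p^\star),$$

and, for $a\ge0$ and $u\ge0$,

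$$I(a):=\sup_{p\ge0}F_a(p)\in[0,\infty],\qquad \omega_L(u):=e^{-LI(u/L)} .$$

The Laplace integral of $s$ is

$$\Phi(L):=\int_0^\infty(2u)^\gamma\,\omega_L(u)\,du. \tag{2.2}$$

In the proofs, $u$ labels a resolution level, and $\varepsilon\sqrt{2u}$ is the detection threshold at that level. The weight $\omega_L(u)$ measures how much signal of that size the class can hold there.

The function $I$ is convex, lower semicontinuous and tends to infinity. Its zeros are the points $a\ge0$ such that $(a+p^\star)G(p)\le p-p^\star$ for all $p$. They form an interval $Z=[a_-,a_+]$, namely

$$Z=\Big\{\frac{p^\star\alpha}{\kappa-\alpha}:\ \alpha\in\partial s(1/p^\star)\Big\}\ \text{ if }p^\star>0,\qquad Z=\Big[0,\frac1{G'(0)}\Big]\ \text{ if }p^\star=0. \tag{2.3}$$

Here $\partial s$ is the interval between the one-sided derivatives. Indeed, a supporting slope $\alpha$ of $s$ corresponds to the supporting slope $(\kappa-\alpha)/(\kappa p^\star)$ of $G$, which is positive because $G(\pi)>0$.

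The *critical window* is the compact interval

$$\{u\ge0:\ LI(u/L)\le1\}=:[U-V,\,U],\qquad U=U(L),\quad V=V(L).$$

**Definition 2.2.** *The function $s$ is **flat** if $p^\star>0$ and $s$ is affine near $1/p^\star$. It is **classical** if it is affine with slope $0$ or $d$ near $1/p^\star$ (near $+\infty$ when $p^\star=0$).*

The two classical slopes are those of a single Besov ball in its dense and sparse regimes.

**Lemma 2.3.**

1. *$U$ and $V$ are non-decreasing in $L$, while $U/L$ and $V/L$ are non-increasing, and $V/L\to a_+-a_-$. Moreover $\min(1,U)\le V\le U$, and $I(a)\le a_--a$ on $[0,a_-]$.*
2. *We have $\omega_L(u)\le\exp\big(1-\operatorname{dist}(u,LZ)/(1+V)\big)$ and $1+\Phi(L)\asymp(1+U)^\gamma(1+V)$.*
3. *$V$ is bounded if and only if $s$ is flat, and $U$ is bounded if and only if $s$ is flat with slope $0$. If $s$ is not flat, then $\Phi(\ell)\sim\Phi(L)$ whenever $\ell\sim L\to\infty$.*
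4. *Let $I_\delta(a):=\max\{F_a(p):p\ge0,\ |p-p^\star|\le\delta\}$. For each $\delta>0$ there is $c_\delta>0$ such that $I_\delta(a)\ge\min\{I(a),\,c_\delta\operatorname{dist}(a,Z)\}$ for all $a\ge0$.*

The proof is in Section 6.1.

# 3 Main result

## 3.1 The threshold algorithm

For an integer $M\ge0$, define a neighbourhood of $\lambda$ in position and scale by

$$\mathcal B_M(\lambda):=\big\{\lambda':\ \big||\lambda'|-|\lambda|\big|\le M,\ \ |z_{\lambda'}-z_\lambda|\le M2^{-\min(|\lambda|,|\lambda'|)}\big\}.$$

The relation $\lambda'\in\mathcal B_M(\lambda)$ is symmetric, and $\operatorname{Card}\mathcal B_M(\lambda)\le C^{M+1}$ for some constant $C$. For a sequence $y$, let $|y|_{\lambda,M}$ be the Euclidean norm of its restriction to $\mathcal B_M(\lambda)$.

Set $y_\lambda:=\hat f_\lambda/\varepsilon$. For each level $j$ and each $k\in\{1,2,4,\dots\}$ with $k\le n_j$, put

$$\tau_{jk}:=\log\frac{en_j}k,\qquad m_{jk}:=\min(k,\tau_{jk}),$$

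$$M_{jk}:=\lfloor\log\log(em_{jk})\rfloor,\qquad t_{jk}:=\sqrt{2\tau_{jk}}\,\big(1+Am_{jk}^{-1/4}\big).$$

The constant $A$ is fixed in Proposition 5.3 and depends only on $\pi$ and the basis. Let

$$S_{jk}:=\{\lambda\in\Lambda_j:\ |y|_{\lambda,M_{jk}}>t_{jk}\},\qquad \widehat S:=\bigcup_{(j,k):\ \operatorname{Card}S_{jk}\ge k}S_{jk}.$$

Our estimator is

$$\widehat f_\varepsilon:=\sum_{\lambda\in\widehat S}\hat f_\lambda\psi_\lambda. \tag{3.1}$$

It depends on neither $s$ nor $r$. The bounds of Section 5 show that the series converges almost surely in $L^\pi$.

## 3.2 The exact rate

**Theorem 3.1.** *Let $1\le\pi<\infty$ and $r>0$, and let $s$ be as in Section 2.1.*

- *If $s'(\infty)\le d\pi/2$, then*
$$\mathcal R_\pi^\pi\asymp\mathcal E_\pi(\widehat f_\varepsilon)^\pi\asymp\varepsilon^{\pi-p^\star}\big(1+\Phi(L)\big)\asymp\varepsilon^{\pi-p^\star}(1+U)^\gamma(1+V).$$
- *If $s'(\infty)>d\pi/2$, then $\mathcal R_\pi\asymp\mathcal E_\pi(\widehat f_\varepsilon)\asymp\varepsilon$.*

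By Lemma 2.3, the lower bound of [9] has the right order if and only if $s$ is flat. The upper bound of [9] has the right order if and only if $s$ has a corner at $1/p^\star$.

## 3.3 The exact constant

Define

$$K:=\sup_g\ \frac{\|g\|_\pi^\pi}{\|g\|_2^{\pi-p^\star}\,\langle g\rangle},\qquad \langle g\rangle:=\sum_\lambda w_\lambda|g_\lambda|^{p^\star}, \tag{3.2}$$

where $g$ ranges over the non-zero finite linear combinations of standard wavelets on $\mathbb R^d$. This is the best constant in an inequality of Gagliardo–Nirenberg type. The ratio is invariant under dyadic dilations, and $K$ is finite by Lemma 5.1.

**Theorem 3.2.** *Consider the periodic setting. Assume that $s'(\infty)\le d\pi/2$ and that $s$ is not classical. Then*

$$\mathcal E_\pi(\widehat f_\varepsilon)\sim\mathcal R_\pi. \tag{3.3}$$

*If moreover $s$ is not flat, then*

$$\mathcal R_\pi^\pi\ \sim\ \frac{K\,\bar r^{\,p^\star}}{\kappa\log2}\ \varepsilon^{\pi-p^\star}\,\Phi(L). \tag{3.4}$$

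**Remark 3.3.** For $\pi=2$, comparison of $\ell^p$-norms gives $K=1$. For $\pi=1$, the triangle inequality gives $K=\max_e\|\psi^{(e)}\|_1/w_0$.

A single wavelet is not extremal in general. Suppose that $\pi\ne2$, $p^\star>1$ and the wavelets are continuous. For a standard wavelet $\psi$, the function $|\psi|^{\pi-2}\psi$ is not proportional to $\psi$, so it has a non-zero inner product with another standard wavelet $\psi'$. Along $g=\psi+x\psi'$, the numerator in (3.2) has non-zero derivative at $x=0$ and the denominator has zero derivative. This is why both the estimator and the priors below work with clusters of coefficients.

## 3.4 The risk under the Frisch–Parisi conjecture

Suppose that $s(0)>0$, and put

$$1/p_c:=\inf\{t>0:s(t)\le dt\},\qquad d(H):=\inf_{p\ge p_c}\{pH-ps(1/p)+d\}.$$

Following [9], let $\mathcal{FP}(s,r)$ be the set of $f\in\mathcal M(s,r)$ such that, for every $H\in[s(0),d/p_c]$, the points where $f$ has Hölder exponent $H$ form a set of Hausdorff dimension $d(H)$. Set

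$$v(H):=\frac{H+(d-d(H))/\pi}{2H+d}.$$

**Theorem 3.4.** *Assume that $s(0)>0$ and $p_c>0$, that the wavelets have Hölder regularity greater than $d/p_c$, and that $\mathcal{FP}(s,r)$ is non-empty. Then Theorems 3.1 and 3.2 hold with $\mathcal{FP}(s,r)$ in place of $\mathcal M(s,r)$.*

*In the periodic setting, if $\pi>p_c+2$ and $s$ is not flat, the minimax risk over either class satisfies*

$$\mathcal R_\pi^\pi\sim\frac{4K\bar r^{\,p^\star}}{\log2}\,L^{1+\gamma}\int_{s(0)}^{d/p_c}\Big(\frac{2d\pi}{2H+d}-2p^\star\Big)_+^{\gamma}\ \varepsilon^{2\pi v(H)}\,\frac{dH}{(2H+d)^2}. \tag{3.5}$$

Theorem 3.8 of [9] gives the exponent $\min_Hv(H)$ of this integral.

# 4 Examples and applications

Exact constants in this section refer to the periodic setting. Suppose first that $p^\star>0$ and that $\alpha:=s'(1/p^\star)$ exists. Put $a^\star:=p^\star\alpha/(\kappa-\alpha)$, and let $\phi\ge0$ be the difference between the tangent to $s$ at $1/p^\star$ and $s$ itself. Then

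$$F_{a^\star+x}(p)=\frac{x\,(p-p^\star)}{a^\star+p^\star}-(a^\star+p^\star+x)\,\frac{p\,\phi(1/p)}\kappa. \tag{4.1}$$

## 4.1 Smooth spectra

Let $s$ be of class $C^2$ near $1/p^\star$, with $s''(1/p^\star)<0$. Then $0<\alpha<d$, and maximising (4.1) gives

$$I(a^\star+x)\sim\frac{(\kappa-\alpha)^3\,x^2}{2\kappa^2|s''(1/p^\star)|}\qquad(x\to0).$$

Laplace's method and (3.4) yield the following.

**Corollary 4.1.** *Under these assumptions,*

$$\mathcal R_\pi^\pi\sim\frac{K\bar r^{\,p^\star}\,\Gamma(\frac12)}{\log2}\ \Big(\frac{2p^\star\alpha}{\kappa-\alpha}\,\varepsilon^2L\Big)^{(\pi-p^\star)/2}\Big(\frac{2|s''(1/p^\star)|\,L}{(\kappa-\alpha)^3}\Big)^{1/2}.$$

For instance, take $d=1$, $\pi=2$ and the scaling function of a log-normal cascade: $s(1/p)=1-\beta(p-1)$ for $p\le\beta^{-1/2}$, with $0<\beta<1$. Then $p^\star$ is the root in $(0,1)$ of $p(3+2\beta-2\beta p)=2$. The corollary applies with $K=\kappa=1$, $\alpha=\beta(p^\star)^2$ and $|s''(1/p^\star)|=2\beta(p^\star)^3$.

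## 4.2 Other orders of contact

Let $\varrho>1$. If $0<\alpha<d$ and $\phi(t)\asymp|t-1/p^\star|^\varrho$ near $1/p^\star$, then (4.1) gives $I(a^\star+x)\asymp|x|^{\varrho/(\varrho-1)}$ near $0$. Hence $U\asymp L$, $V\asymp L^{1/\varrho}$ and

$$\mathcal R_\pi\asymp(\varepsilon\sqrt L)^{1-p^\star/\pi}\,L^{1/(\varrho\pi)}.$$

If $\alpha=0$ and the same condition on $\phi$ holds to the left of $1/p^\star$, then $U=V\asymp L^{1/\varrho}$ and

$$\mathcal R_\pi\asymp\big(\varepsilon L^{1/(2\varrho)}\big)^{1-p^\star/\pi}\,L^{1/(\varrho\pi)}.$$

A vanishing derivative therefore does not suffice for a rate free of logarithms.

## 4.3 Intersection of two Besov balls

Inside the intermediate regime of [9, Corollary 4.1], $s$ is flat with slope in $(0,d)$. The rate is $(\varepsilon\sqrt L)^{1-p^\star/\pi}$, and (3.3) holds. At the two ends of that regime $s$ has a corner. The rate is then multiplied by $L^{1/\pi}$, and (3.4) applies.

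## 4.4 The parametric boundary

Let $s'(\infty)=\kappa$, so that $p^\star=0$. Then $U=V=\inf\{(1+pL)/G(p):G(p)>0\}$. By concavity, this lies between $1/G(1/L)$ and $2/G(1/L)$ for large $L$. Thus

$$\mathcal R_\pi\asymp\varepsilon\,\Big(\frac{L}{s(L)-\kappa L+d/2}\Big)^{1/2+1/\pi}.$$

Since $G(0)=0$, we always have $\mathcal R_\pi/\varepsilon\to\infty$. For lacunary series with $s(t)=\beta+\kappa t$, the rate is $\varepsilon L^{1/2+1/\pi}$. Together with the second part of Theorem 3.1, this settles the question in [9, Remark 3.7].

# 5 Proofs

## 5.1 Preliminaries

For a set $E$ of indices and a sequence $a$, write $\mu(E):=\sum_{\lambda\in E}w_\lambda$ and $a[E]:=\sum_{\lambda\in E}a_\lambda\psi_\lambda$. Put $\theta_\lambda:=f_\lambda/\varepsilon$, so that $y=\theta+\xi$. Let $q:=(p^\star+\pi)/2$ if $s'(\infty)\le\kappa$, and $q:=\pi/2$ otherwise. Set

$$\varphi(z):=|z|^q+|z|^{\pi+1}.$$

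The first lemma is a form of the Temlyakov property.

**Lemma 5.1.** *We have $\|a[E]\|_\pi^\pi\lesssim\mu(E)\sup_E|a_\lambda|^\pi$ and $\|a[E]\|_\pi^\pi\lesssim\sum_{\lambda\in E}w_\lambda\varphi(a_\lambda)$.*

*Proof.* It suffices to treat finite $E$. Let $j(x)$ be the highest level of an index of $E$ whose support contains $x$, with $j(x)=-\infty$ if there is none. Assumption 2.1 gives

$$\sum_{\lambda\in E}|\psi_\lambda(x)|\lesssim2^{j(x)d/2},\qquad\int2^{j(x)d\pi/2}\,dx\lesssim\mu(E). \tag{5.1}$$

This proves the first bound. For the second, let $P$ be its right-hand side. The set $\{\lambda\in E:2^{i-1}<|a_\lambda|\le2^i\}$ has mass $\lesssim P/\varphi(2^i)$. Hence $\|a[E]\|_\pi\lesssim P^{1/\pi}\sum_{i\in\mathbb Z}2^i\varphi(2^i)^{-1/\pi}$, and this series converges. $\square$

**Normalisation.** When $s'(\infty)\le\kappa$, set

$$T:=\sqrt{1+U(L)},\qquad\ell:=\log\frac{\bar r}{\varepsilon T},\qquad N:=e^{p^\star\ell},\qquad u_j:=\frac\pi2\log n_j-p^\star\ell .$$

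The $u_j$ form an arithmetic progression of step $h:=\kappa\log2$, and $w_jn_j=Ne^{u_j}$. We have $\ell\sim L$.

From now on $U$, $V$ and $\omega=\omega_\ell$ are taken at $\ell$. By Lemma 2.3, $T^2\sim1+U$. Put

$$\rho:=NT^\pi(1+V).$$

Since $NT^{p^\star}=(\bar r/\varepsilon)^{p^\star}$, the order claimed in Theorem 3.1 is $\varepsilon^\pi\rho$. Condition (2.1) becomes

$$w_j\sum_{\lambda\in\Lambda_j}|\theta_\lambda/T|^p\le N\exp\big(-\ell F_{u_j/\ell}(p)\big)\qquad(j\ge-1,\ p\ge0). \tag{5.2}$$

At $p=p^\star$ the right-hand side equals $N$.

For $u_j\ge0$, let $\Delta_j:=\operatorname{dist}(u_j,\ell Z)$. By Lemma 2.3(4), for each $\delta>0$ there are $p_j\ge0$ with $|p_j-p^\star|\le\delta$ such that

$$w_j\sum_{\lambda\in\Lambda_j}|\theta_\lambda/T|^{p_j}\le N\omega_j^\delta,\qquad\omega_j^\delta:=\max\{\omega(u_j),\,e^{-c_\delta\Delta_j}\}. \tag{5.3}$$

For each integer $i\ge0$, there are $O(1+V)$ levels with $i\le\Delta_j/(1+V)<i+1$. On these levels $u_j\lesssim(1+i)T^2$, and $\omega_j^\delta\lesssim e^{-ci}$ by Lemma 2.3(2). So for fixed $b\ge0$ and $\delta>0$ there is $c>0$ such that

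$$\sum_{u_j\ge0,\ \Delta_j\ge B(1+V)}(1+u_j/T^2)^b\,\omega_j^\delta\lesssim e^{-cB}(1+V)\qquad\text{for all }B\ge0. \tag{5.4}$$

The same holds with $(\omega_j^\delta)^{1/2}$ in place of $\omega_j^\delta$.

The function $(2u)^\gamma\omega(u)$ is log-concave, hence unimodal, and its maximum is $O(T^{2\gamma})$. Also, $\omega_j^\delta=\omega(u_j)$ when $\Delta_j=0$. Therefore

$$\sum_{u_j\ge0}(2u_j)^\gamma\omega(u_j)=\frac{\Phi(\ell)}h+O(T^{2\gamma}),\qquad\sum_{u_j\ge0}(2u_j)^\gamma\omega_j^\delta=\frac{\Phi(\ell)}h+O(T^{2\gamma}). \tag{5.5}$$

If $s$ is not flat, these remainders are $o(\Phi(\ell))$, because $\Phi(\ell)\asymp T^{2\gamma}V$ and $V\to\infty$.

The next lemma controls rounding effects.

**Lemma 5.2.** *Consider the levels with $u_j\ge0$.*

1. *If $\omega(u_j)>0$, then $n_je^{-u_j}\omega(u_j)\ge1$.*
2. *If $s$ is not classical, then for each fixed $C$ only $O(1)$ levels satisfy both $\omega(u_j)>0$ and $n_je^{-u_j}\le C$.*
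3. *If $s$ is flat and not classical, then $n_je^{-u_j}\to\infty$ uniformly over levels with bounded $\Delta_j$.*

*Proof.* We have

$$n_je^{-u_j}\omega(u_j)=\inf_{p>0}\ e^{p\ell}\,n_j^{1-p\,s(1/p)/d-p/2}.$$

Put $z:=e^\ell n_j^{-s(0)/d-1/2}$. Since $s(1/p)\le s(0)+d/p$, the expression under the infimum is at least $z^p$. Its $p$-th root tends to $z$ as $p\to\infty$. The infimum is thus at least $1$ if $z\ge1$, and is $0$ otherwise. This proves (1).

If $\pi\ne2$, the sequence $n_je^{-u_j}=N/w_j$ is geometric with ratio different from $1$, so (2) follows from (1). If $\pi=2$, it equals $N$. In that case $p^\star=0$ would force $s'\equiv d$, which is classical. Hence $p^\star>0$ and $N\to\infty$.

For (3), let $\alpha\in(0,d)$ be the slope. By (2.3), $\log n_j-u_j=\ell p^\star(d-\alpha)/(\kappa-\alpha)+O(1)$. $\square$

**The noise in the selected set.**

**Proposition 5.3.** *Let $A$ be large enough, depending only on $\pi$ and the basis. For every $0<\eta\le q$ and every sequence $\theta$,*

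$$\mathbb E\Big[\sum_{\lambda\in\widehat S}w_\lambda\varphi(\xi_\lambda)+\sum_{\lambda:\,|\theta_\lambda|\le2|\xi_\lambda|}w_\lambda\varphi(\theta_\lambda)\Big]\lesssim1+\Sigma_\eta,$$

*where $\Sigma_\eta:=\sum_\lambda w_\lambda\min\{|\theta_\lambda|^q,\ |\theta_\lambda|^\eta,\ (|\lambda|+2)^\eta\}$.*

*Proof.* The second sum is handled by the bound $\varphi(z)\,\mathbb P(2|\xi_\lambda|\ge|z|)\lesssim\min(|z|^q,1)$.

For the first sum, fix $(j,k)$ and drop these indices from $\tau,m,M$. Let $b:=\sup_\lambda\operatorname{Card}\mathcal B_M(\lambda)$. It is bounded by a constant times a power of $\log(em)$, so $b^2\le C_1m^{1/4}$. Define

$$X_{jk}:=\big\{\lambda\in\Lambda_j:\ |\xi|_{\lambda,M}>\sqrt{2\tau}\,(1+\tfrac A2m^{-1/4})\big\},$$

$$D_{jk}:=\big\{\lambda\in\Lambda_j:\ |\theta_{\lambda'}|\ge m^{1/8}\text{ for some }\lambda'\in\mathcal B_M(\lambda)\big\},\qquad D_j:=\bigcup_kD_{jk}.$$

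Since $\tau\ge m$, for large $A$ we have $\sqrt b\,m^{1/8}\le\frac A4\sqrt{2\tau}\,m^{-1/4}$. This has two consequences. First, $S_{jk}\subset D_{jk}\cup X_{jk}$. Second, the Gaussian inequality $\mathbb P(|\xi|_{\lambda,M}>\sqrt b+x)\le e^{-x^2/2}$ gives

$$\mathbb P(\lambda\in X_{jk})\le\exp\big(-\tau-\tfrac A2\tau m^{-1/4}\big). \tag{5.6}$$

*Values $k>2\operatorname{Card}D_j$.* If $\operatorname{Card}S_{jk}\ge k$, then $\operatorname{Card}X_{jk}\ge k/2$. A neighbourhood meets at most $b^2$ neighbourhoods. So $X_{jk}$ contains $k':=\lceil k/(2b^2)\rceil$ indices with pairwise disjoint neighbourhoods. By independence, (5.6) and a union bound, this event has probability at most

$$\Big(2b^2e^{-\frac A2\tau m^{-1/4}}\Big)^{k'}\le\exp\Big(-\frac A4k'\tau m^{-1/4}\Big)\le\exp\Big(-\frac{A\sqrt k\,\tau}{8C_1}\Big)\le n_j^{-2\pi}$$

for large $A$. We used $m\le k$ and $\sqrt k\,\tau\ge\tau+\sqrt k-1\ge\frac12\log n_j$. By the Cauchy–Schwarz inequality, all these pairs $(j,k)$ together contribute

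$$\lesssim\sum_jw_j\,n_j^{1-\pi}\log(en_j)\lesssim1.$$

*Values $k\le2\operatorname{Card}D_j$.* On an event of probability at most $e^{-x}$, with $x\ge1$, the integral of $\varphi(\xi_\lambda)$ is $\lesssim x^{(\pi+1)/2}e^{-x}$. By (5.6) we may take $x=\tau+\tau^{3/4}$. Hence

$$\mathbb E\sum_{\lambda\in X_{jk}}\varphi(\xi_\lambda)\lesssim n_je^{-\tau}\le k.$$

These values of $k$ sum to at most $4\operatorname{Card}D_j$. The deterministic set $D_j$ also contributes $\lesssim\operatorname{Card}D_j$. After weighting and summing over $j$, the total is $\lesssim\mu(\bigcup_jD_j)$.

It remains to bound this mass. If $\lambda\in D_{jk}$, then $\lambda\in\mathcal B_M(\lambda')$ for some $\lambda'$ with $|\theta_{\lambda'}|\ge m^{1/8}\ge1$. Also $m\lesssim j+2\le|\lambda'|+M+2$, which implies $m\lesssim|\lambda'|+2$. Therefore

$$\mu(\mathcal B_M(\lambda'))\le C^{M+1}w_{\lambda'}\lesssim w_{\lambda'}\min(|\theta_{\lambda'}|,|\lambda'|+2)^\eta.$$

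The neighbourhoods of a given $\lambda'$ are nested, so summing over $\lambda'$ gives $\mu(\bigcup_jD_j)\lesssim\Sigma_\eta$. $\square$

**The rejected coefficients.** By construction,

$$\operatorname{Card}(S_{jk}\setminus\widehat S)<k\qquad\text{for all }j,k. \tag{5.7}$$

Let $E_1:=\{\lambda\notin\widehat S:|\theta_\lambda|\le2|\xi_\lambda|\}$. On $\Lambda_j\setminus(\widehat S\cup E_1)$ we have $|\theta_\lambda|\le2|y_\lambda|$. Rank these indices by decreasing $|\theta_\lambda|$. Since $|y_\lambda|>t_{jk}$ implies $\lambda\in S_{jk}$, applying (5.7) with $k\le i<2k$ shows that

$$|\theta_\lambda|\lesssim\sqrt{\log(en_j/i)}\qquad\text{for the index }\lambda\text{ of rank }i. \tag{5.8}$$

**A Bayes risk.** A *cluster* is a finite linear combination $g$ of standard wavelets of levels at least $i\ge0$, all supported in a specified dyadic cube of side $2^{-i}$. We write $\operatorname{vol}(g)=2^{-id}$. Translating a cluster to another dyadic cube of the same size preserves the values and levels of its coefficients.

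**Proposition 5.4.** *For every $\delta\in(0,1)$ there is $m_\delta$ with the following property. Let $(g_i)$ be finitely many clusters whose coefficients, pooled level by level, satisfy (2.1). Let $m_i\ge m_\delta$ be integers such that*

$$\|g_i\|_2^2\le2(1-\delta)\,\varepsilon^2\log m_i,\qquad\sum_im_i\operatorname{vol}(g_i)\le|Q_0|.$$

*Then $\mathcal R_\pi^\pi\ge(1-\delta)\sum_i\|g_i\|_\pi^\pi$. The same bound holds for the Bayes risk of a prior carried by finitely many finite wavelet sums in $\mathcal M(s,r)$.*

The proof is in Section 6.2.

## 5.2 Proof of Theorem 3.1

**Step 1: The parametric case.** Let $G(0)>0$. By (2.1) with $p=0$, the non-zero coefficients of level $j$ have mass at most $n_j^{-\pi G(0)/2}$. Hence $\Sigma_q\lesssim1$. By (5.8), the coefficients outside $\widehat S\cup E_1$ satisfy $|\theta_\lambda|\lesssim\sqrt{|\lambda|+2}$, so the sum of $w_\lambda\varphi(\theta_\lambda)$ over them is bounded too. Lemma 5.1 and Proposition 5.3 give $\mathcal E_\pi(\widehat f_\varepsilon)\lesssim\varepsilon$.

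Conversely, fix $\lambda$. Since $s(t)\le s(0)+dt$, the class contains $0$ and $\varepsilon\psi_\lambda$ for small $\varepsilon$. The uniform prior on these two functions gives $\mathcal R_\pi\gtrsim\varepsilon$.

We assume $s'(\infty)\le\kappa$ from now on.

**Step 2: The secondary terms.** Fix $\delta_0\in(0,(q-p^\star)/4]$, with $\delta_0\le p^\star/2$ if $p^\star>0$, and use (5.3) with $\delta=\delta_0$. We claim that, for a suitable $\eta$,

$$\Sigma_\eta\lesssim NT^q(1+V). \tag{5.9}$$

If $p^\star>0$, take $\eta=p^\star/2$. For $u_j\ge0$ we have $\eta\le p_j\le q$, so level $j$ contributes at most $w_j\sum|\theta_\lambda|^{p_j}\le NT^q\omega_j^{\delta_0}$. For $u_j<0$, the Cauchy–Schwarz inequality and (5.2) at $p^\star$ bound its contribution by

$$(w_jn_j)^{1/2}(NT^{p^\star})^{1/2}=NT^{p^\star/2}e^{u_j/2}.$$

If $p^\star=0$, take $\eta=\delta_0$. Every $u_j$ is then non-negative, and $j+2\lesssim1+u_j$. Level $j$ contributes at most

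$$(j+2)^{\delta_0}w_j\sum|\theta_\lambda|^{p_j}\lesssim NT^{3\delta_0}(1+u_j/T^2)^{\delta_0}\omega_j^{\delta_0}.$$

In both cases (5.4) gives (5.9).

Now split the indices outside $\widehat S\cup E_1$ in two. Let $E_2$ contain those whose rank in their level is at most $n_je^{-2\max(u_j,0)}$, and let $E_3$ contain the rest. For real $0<k\le n$ and fixed $b\ge0$ we have $\sum_{i\le k}\log^b(en/i)\lesssim k\log^b(en/k)$. So (5.8) yields

$$\sum_{\lambda\in E_2}w_\lambda\varphi(\theta_\lambda)\lesssim\sum_jNe^{-|u_j|}(1+|u_j|)^{(\pi+1)/2}\lesssim N.$$

The error decomposes as

$$\varepsilon^{-1}(\widehat f_\varepsilon-f)=\xi[\widehat S]-\theta[E_1]-\theta[E_2]-\theta[E_3].$$

By Lemma 5.1, Proposition 5.3 and (5.9),

$$\mathbb E\big\|\varepsilon^{-1}(\widehat f_\varepsilon-f)+\theta[E_3]\big\|_\pi^\pi\lesssim T^{q-\pi}\rho. \tag{5.10}$$

**Step 3: The main term.** If $\lambda\in E_3\cap\Lambda_j$, then $u_j>0$, and (5.8) gives

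$$|\theta_\lambda|\lesssim\sqrt{1+u_j}. \tag{5.11}$$

Since $\varphi(z)\le2|z|^{p_j}(1+|z|)^{\pi+1}$, we obtain from (5.3)

$$w_j\sum_{\lambda\in E_3\cap\Lambda_j}\varphi(\theta_\lambda/T)\lesssim N(1+u_j/T^2)^\pi\,\omega_j^{\delta_0}. \tag{5.12}$$

Apply Lemma 5.1 to $\theta/T$ and use (5.4). This gives $\|\theta[E_3]\|_\pi^\pi\lesssim\rho$. With (5.10), we conclude that $\mathcal E_\pi(\widehat f_\varepsilon)^\pi\lesssim\varepsilon^\pi\rho$.

**Step 4: The lower bound.** A suitably placed standard wavelet of large level $j$ is a cluster of volume $O(1/n_j)$, and the $\pi$-th power of its $L^\pi$-norm is of order $w_j$. We apply Proposition 5.4 with $\delta=1/2$.

Suppose that $U\to\infty$. Use the levels with $u_j\in[U-V/2-h,\,U]$. Their number is of order $1+V$, and they satisfy $u_j\ge U/2-h$.

They also satisfy $\omega(u_j)\gtrsim1$. This is clear inside the critical window. If such a $u_j$ lies outside the window, then $V<2h$, so $\ell a_--2h\le u_j\le\ell a_-$. Lemma 2.3(1) then gives $\omega(u_j)\ge e^{-2h}$.

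At each of these levels take $k_j:=\lfloor n_je^{-u_j}\omega(u_j)\rfloor$ wavelets with coefficient $\varepsilon T/4$, each with $m=\lceil e^{u_j/2}\rceil$. Condition (5.2) holds because $w_jk_j\le N\omega(u_j)$. For small $\varepsilon$ we have $T^2/16\le\log m$. The total volume is $\lesssim\sum_je^{-u_j/2}$, which tends to $0$. By Lemma 5.2(1), $w_jk_j\gtrsim N$. Hence $\mathcal R_\pi^\pi\gtrsim\varepsilon^\pi\rho$.

Suppose now that $U$ is bounded. Then $s$ is flat with slope $0$, so $\rho\asymp N$ and $G(p)\le p/p^\star-1$. It follows that $F_a(p)\le-a$ for $-p^\star\le a\le0$. At the level with $-h<u_j\le0$, the right-hand side of (5.2) is therefore at least $w_jn_j$.

Take $\lfloor cn_j\rfloor$ wavelets of that level with coefficient $\varepsilon$, each with $m=\max(3,m_{1/2})$. The volume condition holds if $c>0$ is small. Again $\mathcal R_\pi^\pi\gtrsim\varepsilon^\pi\rho$. $\square$

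## 5.3 Proof of Theorem 3.2

The following lemma, proved in Section 6.3, cuts a wavelet sum into local groups at little cost in $L^\pi$-norm.

**Lemma 5.5.** *In the periodic setting, for every $\eta>0$ there are $M$ and $j_0$ with the following property. Let $E$ be a finite set of indices of levels at least $j_0$, and let $|a_\lambda|\le1$ on $E$. There are disjoint sets $E^i\subset E$ such that $E^i\subset\mathcal B_M(\lambda)$ for every $\lambda\in E^i$, and*

$$\|a[E]\|_\pi\le\Big(\sum_i\|a[E^i]\|_\pi^\pi\Big)^{1/\pi}+\eta\,\mu(E)^{1/\pi}.$$

Since $s$ is not classical, $T\to\infty$. By (5.10), only $\theta[E_3]$ matters.

Fix $\delta\in(0,1/4)$. In Steps 1 and 2 we choose $B$, then $M$, then $\sigma$, and finally let $\varepsilon\to0$. All remainders are uniform in $f\in\mathcal M(s,r)$.

**Step 1: Removing remote levels and small coefficients.** For large $B$ and small $\sigma>0$, set

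$$\mathcal J:=\{j:\ u_j\ge T^2/B,\ \ \Delta_j\le B(1+V),\ \ n_je^{-u_j}\ge\sigma^{-2}\},$$

$$\mathcal G:=\{\lambda:\ |\lambda|\in\mathcal J,\ |\theta_\lambda|\ge T/B\}.$$

We bound the sum of $w_\lambda\varphi(\theta_\lambda/T)$ over $E_3\setminus\mathcal G$ in three parts.

- Levels with $\Delta_j>B(1+V)$ contribute $\lesssim e^{-cB}N(1+V)$, by (5.12) and (5.4).
- Suppose that $u_{|\lambda|}<T^2/B$ or $|\theta_\lambda|<T/B$. Once $T^2\ge B$, (5.11) gives $|\theta_\lambda/T|\lesssim B^{-1/2}$. Since $q-p_j\ge\delta_0$, these indices contribute $\lesssim B^{-\delta_0/2}N(1+V)$, by (5.3) and (5.4).
- There remain the levels with $\Delta_j\le B(1+V)$ and $n_je^{-u_j}<\sigma^{-2}$. If $s$ is flat, there are eventually none, by Lemma 5.2(3). Otherwise, Lemma 5.2(2) shows that their weights $\omega_j^{\delta_0}$ have a bounded sum. By (5.12) they contribute $O(N)=o(NV)$.

By Lemma 5.1 we can fix $B$, independently of $\sigma$, so that for small $\varepsilon$

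$$\|\theta[E_3\setminus\mathcal G]\|_\pi\le\delta\rho^{1/\pi}. \tag{5.13}$$

By (5.2) at $p^\star$ and (5.11), there is a constant $C_B$, independent of $\sigma$, such that

$$\operatorname{Card}\mathcal J\le C_B(1+V),\qquad\mu(\mathcal G\cap\Lambda_j)\le B^{p^\star}N,\qquad\frac TB\le|\theta_\lambda|\le C_BT\ \text{ on }E_3\cap\mathcal G. \tag{5.14}$$

The levels in $\mathcal J$ tend to infinity. So Lemma 5.5, applied to $\theta/(C_BT)$, provides an integer $M$, independent of $\sigma$, such that every $E\subset E_3\cap\mathcal G$ contains groups $E^i$ as in the lemma with

$$\|\theta[E]\|_\pi\le\Big(\sum_i\|\theta[E^i]\|_\pi^\pi\Big)^{1/\pi}+\delta\rho^{1/\pi}. \tag{5.15}$$

**Step 2: Clusters above the threshold are retained.** For $j\in\mathcal J$, let $k_j$ be the largest power of $2$ not exceeding $\sigma n_je^{-u_j}$. Then $k_j\ge1/(2\sigma)$ and $\tau_{jk_j}=u_j+O(\log(1/\sigma))$. For small $\sigma$, and then small $\varepsilon$,

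$$M_{jk_j}\ge M,\qquad t_{jk_j}\le(1+\delta)\sqrt{2u_j}\qquad(j\in\mathcal J).$$

Put

$$\mathcal G_0:=\big\{\lambda\in\mathcal G:\ |\theta|_{\lambda,M}\le(1+2\delta)\sqrt{2u_{|\lambda|}}\big\}.$$

If $\lambda\in\mathcal G\setminus\mathcal G_0$ has level $j$ and is not in $S_{jk_j}$, then $|\xi|_{\lambda,M}\ge\delta T\sqrt{2/B}$. This has probability $o(1)$, since $M$ is fixed. With (5.7) and $w_jk_j\le\sigma N$, we get

$$\mathbb E\,\mu\big(E_3\cap(\mathcal G\setminus\mathcal G_0)\big)\le o(1)\,\mu(\mathcal G)+\sigma N\operatorname{Card}\mathcal J.$$

By (5.14) and the first bound of Lemma 5.1, we can fix $\sigma$ so that, for small $\varepsilon$,

$$\mathbb E\big\|\theta[E_3\cap(\mathcal G\setminus\mathcal G_0)]\big\|_\pi^\pi\le\delta^\pi\rho.$$

Apply (5.15) to $E=E_3\cap\mathcal G_0$. Let $\mathcal Q$ be the supremum of the resulting sums $\sum_i\|\theta[E^i]\|_\pi^\pi$ over all $f\in\mathcal M(s,r)$ and all outcomes of the noise. Combining the last bound with (5.10), (5.13) and (5.15), we obtain for small $\varepsilon$

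$$\varepsilon^{-1}\mathcal E_\pi(\widehat f_\varepsilon)\le\mathcal Q^{1/\pi}+4\delta\rho^{1/\pi}. \tag{5.16}$$

Moreover, by the definition of $\mathcal G_0$,

$$\|\theta[E^i]\|_2\le(1+2\delta)\sqrt{2u_{|\lambda|}}\qquad\text{for every }\lambda\in E^i. \tag{5.17}$$

**Step 3: Comparison with the minimax risk.** Take any family $(E^i)$ occurring in the definition of $\mathcal Q$, and let $j_i$ be the lowest level in $E^i$. The wavelets of $E^i$ are supported in a ball of radius $O(2^{-j_i})$. For small $\varepsilon$, the function $\theta[E^i]$ therefore lifts to $\mathbb R^d$ with the same norms. After a translation by a vector of $2^{-j_i}\mathbb Z^d$, it is a cluster of volume $O(1/n_{j_i})$.

We apply Proposition 5.4 with

$$g_i:=(1-3\delta)\,\varepsilon\,\theta[E^i],\qquad m_i:=\lceil e^{(1-\delta)u_{j_i}}\rceil.$$

The pooled coefficients satisfy (2.1), since they are shrunken coefficients of one element of the class. The norm condition follows from (5.17) and $(1-3\delta)(1+2\delta)\le1-\delta$.

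By (5.14), at most $B^{p^\star}n_je^{-u_j}$ groups have lowest level $j$. The total volume is thus $\lesssim\sum_{u_j\ge T^2/B}e^{-\delta u_j}$, which tends to $0$. Hence

$$\mathcal R_\pi^\pi\ge(1-\delta)(1-3\delta)^\pi\varepsilon^\pi\mathcal Q.$$

Insert this in (5.16), use $\varepsilon^\pi\rho\lesssim\mathcal R_\pi^\pi$ from Theorem 3.1, and let $\delta\to0$. This proves (3.3).

In the remaining steps $s$ is not flat, so $V\to\infty$.

**Step 4: The upper bound in (3.4).** Apply (3.2) to each group. By (5.17),

$$\sum_i\|\theta[E^i]\|_\pi^\pi\le K(1+2\delta)^\pi\sum_{j\in\mathcal J}(2u_j)^\gamma\,w_j\sum_{\lambda\in E\cap\Lambda_j}|\theta_\lambda|^{p^\star}.$$

Choose $\delta_1>0$ such that $z^{p^\star}\le(1+\delta)z^p$ whenever $1/B\le z\le C_B$ and $|p-p^\star|\le\delta_1$. Use (5.14), then (5.3) with $\delta_1$, then (5.5). We obtain

$$\mathcal Q\le K(1+2\delta)^{\pi+1}NT^{p^\star}\,\frac{\Phi(\ell)}h\,(1+o(1)).$$

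Now $\varepsilon^\pi NT^{p^\star}=\bar r^{\,p^\star}\varepsilon^{\pi-p^\star}$, $\Phi(\ell)\sim\Phi(L)$ and $\rho\asymp NT^{p^\star}\Phi(\ell)$. The upper bound follows from (5.16) by letting $\delta\to0$.

**Step 5: The lower bound in (3.4).** Choose a finite sum $g$ of standard wavelets with $\|g\|_2=1$ and $\|g\|_\pi^\pi\ge(1-\delta)K\langle g\rangle$. After a dilation and an integer translation, its levels lie in $\{0,\dots,b\}$ and its wavelets are supported in a cube $[0,2^{b'}]^d$.

For large $j$, the function $g^j:=2^{jd/2}g(2^j\cdot)$ is then a cluster of volume $O(1/n_j)$. It has the same ratio (3.2) as $g$, and $\langle g^j\rangle\asymp w_j$. Let $\beta_l$ be the fraction of $\langle g^j\rangle$ coming from level $j+l$. It does not depend on $j$, and $\sum_l\beta_l=1$.

Fix a new large constant $B$. Consider the levels with $T^2/B\le u_j\le BT^2$, and put $\nu_j:=(1-\delta)\sqrt{2u_j}$. The non-zero coefficients of $\nu_jg^j/T$ have moduli in $[e^{-A_1},e^{A_1}]$, where $A_1$ depends only on $B$ and $g$.

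We must satisfy (5.2) for all $p$ at once. For $\ell'=\ell\mp A_1$, we have the identity

$$\ell F_{u/\ell}(p)\pm A_1(p-p^\star)=\ell'F_{u'/\ell}(p),\qquad u':=u+(u+p^\star\ell)(\ell/\ell'-1).$$

Take $u=u_{j+l}$ with $0\le l\le b$. Since $T^2=O(\ell)$, we have $|u'-u_j|\le A_2$ for a constant $A_2$. Set

$$\underline\omega_j:=\min\{\omega(u_j-A_2),\,\omega(u_j+A_2)\},\qquad\mathcal J':=\{j:\ T^2/B\le u_j\le BT^2,\ \underline\omega_j\ge1/B\}.$$

By log-concavity, $\omega\ge\underline\omega_j$ on $[u_j-A_2,u_j+A_2]$. The identity therefore gives

$$\ell F_{u_{j+l}/\ell}(p)+A_1|p-p^\star|\le(1+A_1/\ell)\log(1/\underline\omega_j).$$

For small $\varepsilon$ it follows that

$$(1-\delta)\,e^{A_1|p-p^\star|}\,\underline\omega_j\le\exp\big(-\ell F_{u_{j+l}/\ell}(p)\big)\qquad(j\in\mathcal J',\ 0\le l\le b,\ p\ge0). \tag{5.18}$$

For each $j\in\mathcal J'$, take

$$k_j:=\Big\lfloor\frac{(1-\delta)\,NT^{p^\star}\underline\omega_j}{\nu_j^{p^\star}\langle g^j\rangle}\Big\rfloor$$

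copies of $\varepsilon\nu_jg^j$, each with $m=\lceil e^{(1-\delta)u_j}\rceil$. At level $i$, the left-hand side of (5.2) is at most

$$\sum_{l:\ i-l\in\mathcal J'}\beta_l\,N(1-\delta)\,e^{A_1|p-p^\star|}\,\underline\omega_{i-l}.$$

By (5.18) and $\sum_l\beta_l=1$, condition (5.2) holds. The norm condition of Proposition 5.4 holds by the choice of $\nu_j$.

The quantity inside the integer part is of order $n_je^{-u_j}$. So the total volume tends to $0$, as in Step 3. By Lemma 5.2(2), this quantity also exceeds $1/\delta$ except at $O(1)$ levels. Proposition 5.4 now gives

$$\mathcal R_\pi^\pi\ge(1-\delta)^{\pi+4}K\,\varepsilon^\pi NT^{p^\star}\Big(\sum_{j\in\mathcal J'}(2u_j)^\gamma\underline\omega_j-O(T^{2\gamma})\Big).$$

It remains to compare this sum with (5.5). By (5.4) and its version with square roots, the levels with $u_j<T^2/B$, with $u_j>BT^2$, or with $\omega(u_j)<2/B$ contribute at most

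$$C\,(B^{-\gamma}+B^{-1/2})\,T^{2\gamma}V$$

to the first sum in (5.5), where $C$ does not depend on $B$.

Over the other levels, $\sum_j(\omega(u_j)-\underline\omega_j)=O(1)$, because $\omega$ has total variation at most $2$. In particular, only $O(1)$ of them lie outside $\mathcal J'$. Thus

$$\sum_{j\in\mathcal J'}(2u_j)^\gamma\underline\omega_j\ge\big(1-C'(B^{-\gamma}+B^{-1/2})-o(1)\big)\frac{\Phi(\ell)}h,$$

with $C'$ independent of $B$. Let $\varepsilon\to0$, then $B\to\infty$, then $\delta\to0$. This completes the proof of (3.4). $\square$

## 5.4 Proof of Theorem 3.4

**Step 1: Restriction to $\mathcal{FP}(s,r)$.** We adapt the translation argument of [9, Section 5.3] so that it preserves the radius. Every lower bound above is a bound on the Bayes risk of a prior whose functions have no coefficients beyond some level $J$.

Fix $f^0\in\mathcal{FP}(s,r)$, and add to each of these functions the known tail $\sum_{|\lambda|>J}f^0_\lambda\psi_\lambda$. The Bayes risk does not change. The new functions belong to $\mathcal M(s,r)$, because (2.1) is a condition on each level separately.

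Each new function differs from $f^0$ by a finite wavelet sum, whose regularity exceeds $d/p_c$. For $H\le d/p_c$, it therefore has the same set of points of exponent $H$ as $f^0$. Hence all the lower bounds hold on $\mathcal{FP}(s,r)$. The upper bounds hold by inclusion.

**Step 2: The spectral integral.** We have $G(p_c)=(p_c+2)/\pi-1<0$, so $p_c<p^\star$. Let $\tilde I(a):=\sup_{p\ge p_c}F_a(p)$. For small $\delta$ we have $I_\delta\le\tilde I\le I$. By Lemma 2.3(4), replacing $I$ by $\tilde I$ in (2.2) changes $\Phi$ by $O((1+U)^\gamma)=o(\Phi)$.

Under the substitution $a+p^\star=d\pi/(2H+d)$,

$$F_a(p)=p^\star-\frac{d\pi+2(pH-ps(1/p))}{2H+d},\qquad\text{so}\qquad\tilde I(a)=2\pi v(H)-(\pi-p^\star).$$

This is infinite for $H<s(0)$. The condition $a\ge0$ means $H\le s(1/p^\star)$, and $s(1/p^\star)\le d/p_c$. Changing variables in (3.4), with $u=La$, gives (3.5). $\square$

# 6 Appendix

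## 6.1 Proof of Lemma 2.3

*Part 1.* The right endpoint and the length of $\{I\le x\}$ are non-negative, non-decreasing, concave functions of $x\ge0$. Their values at $x=1/L$ are $U/L$ and $V/L$. This gives the monotonicity statements. These compact sets decrease to $Z$ as $x\downarrow0$, which gives the limit of $V/L$.

Let $0\le a\le a_-$. For $p\ge p^\star$ we have $F_a(p)\le0$: either $G(p)\le0$, or $F_a(p)\le F_{a_-}(p)$. For $p\le p^\star$ we have $G(p)\ge-1$, so $F_a(p)\le F_{a_-}(p)+a_--a$. Hence $I(a)\le a_--a$.

The window thus contains $[(La_--1)_+,La_-]$. It follows that $V\ge1$ or $V=U$.

*Part 2.* The convex function $LI(u/L)$ vanishes on $LZ$. It exceeds $1$ at any $u\ge0$ at distance $1+V$ from $LZ$. This proves the bound on $\omega_L$.

Integrating that bound gives $\Phi\lesssim(1+U)^\gamma(1+V)$. Integrating over the upper half of the window gives $\Phi\gtrsim U^\gamma V$. We conclude with $V\ge\min(1,U)$.

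*Part 4.* We may assume that $p^\star+\delta<\pi$, and that $\delta<p^\star$ if $p^\star>0$. Let $a>a_+$, so that $F_a\le0$ on $[0,p^\star]$. Recall that $1/(a_++p^\star)$ is the right derivative of $G$ at $p^\star$.

If $G$ is affine on $[p^\star,p^\star+\delta]$, then $F_{a_+}$ vanishes there, and

$$I_\delta(a)\ge(a-a_+)\,G(p^\star+\delta). \tag{6.1}$$

Otherwise $F_{a_+}(p^\star+\delta)<0$, and $F_a(p^\star+\delta)$ remains negative for $a$ in some interval $(a_+,a']$. By concavity, $F_a$ is then negative beyond $p^\star+\delta$. For these $a$,

$$0<I(a)=I_\delta(a)\le(a-a_+)\max_{[p^\star,p^\star+\delta]}G. \tag{6.2}$$

For $a\ge a'$, convexity gives $I_\delta(a)\ge I(a')(a-a_+)/(a'-a_+)$.

If $a_->0$, the same argument on $[p^\star-\delta,p^\star]$, with $|G|$ in place of $G$, treats $a<a_-$. It uses the inequality $F_a\le0$ on $[p^\star,\infty)$ from Part 1.

*Part 3.* If $s$ is flat, then $Z$ is a point, and (6.1) and its left-hand version show that $V$ is bounded.

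Conversely, let $V$ be bounded. Then $a_-=a_+$. If $G$ were affine on no right neighbourhood of $p^\star$, (6.2) would give $I(a)=o(a-a_+)$ as $a\downarrow a_+$, and $V$ would be unbounded. So $G$ is affine on such a neighbourhood.

This excludes $p^\star=0$, since $a_+=0$ would then require $G'(0)=\infty$. If $a_->0$, the same reasoning shows that $G$ is affine on a left neighbourhood of $p^\star$. If $a_-=0$, this also holds, because $s$ is then constant to the right of $1/p^\star$. The two slopes agree since $a_-=a_+$, so $s$ is flat.

The assertion on $U$ follows from $\max(V,La_+)\le U\le La_++V$ and (2.3).

Finally, suppose that $s$ is not flat. Write $\Phi(L)=L^{1+\gamma}\Psi(L)$, where $\Psi(L):=\int_0^\infty(2a)^\gamma e^{-LI(a)}\,da$. Parts 1 and 2 give $\Psi(L/4)\lesssim\Psi(L)$. For $\ell\ge L/2$,

$$|e^{-\ell I}-e^{-LI}|\lesssim|\ell/L-1|\,e^{-LI/4}.$$

Hence $\Psi(\ell)\sim\Psi(L)$ when $\ell\sim L$. $\square$

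## 6.2 Proof of Proposition 5.4

Dyadic cubes of total volume at most $|Q_0|$ can be packed into $Q_0$ by placing the largest first. Reserve in this way $m_i$ cubes for each $g_i$. Translate $g_i$ to one of its cubes chosen uniformly at random, independently over $i$. The sum $f$ of these translates belongs to $\mathcal M(s,r)$. The reserved cubes have disjoint interiors, so it suffices to bound the Bayes risk on the cubes of one non-zero cluster $g$.

Let $m$ be the number of its cubes, $\hat l$ its position, and $\nu:=\|g\|_2/\varepsilon$. Testing the observation against the normalised translates of $g$ and dividing by $\varepsilon$ gives

$$Y_l=\nu\,1_{\{l=\hat l\}}+\zeta_l,\qquad1\le l\le m,$$

with independent standard normal $\zeta_l$. Given all the data, position $l$ has posterior probability $P_l$ proportional to $e^{\nu Y_l}$.

On cube $l$, the function $f$ equals the translate of $g$ with posterior probability $P_l$, and vanishes otherwise. Minimising pointwise, the posterior loss of any estimator on that cube is at least $P_l\,\chi(P_l)\,\|g\|_\pi^\pi$, where

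$$\chi(P):=\min_{x\in\mathbb R}\big\{|1-x|^\pi+(1/P-1)|x|^\pi\big\}.$$

We have $\chi\ge0$, and $\chi(P)\to1$ as $P\to0$. Since $\mathbb E\sum_lP_l\chi(P_l)=\mathbb E\chi(P_{\hat l})$, it remains to show that $P_{\hat l}\to0$ in probability as $m\to\infty$, uniformly over $\nu^2\le2(1-\delta)\log m$.

Put $x_m:=\sqrt{(2-\delta)\log m}$. With probability tending to $1$, uniformly in $\nu$, we have $Y_{\hat l}\le x_m$. The number of $l\ne\hat l$ with $Y_l>x_m$ is binomial with mean $m^{\delta/2+o(1)}$, so it tends to infinity in probability. We conclude with

$$P_{\hat l}\le1/\operatorname{Card}\{l:Y_l\ge Y_{\hat l}\}.\qquad\square$$

## 6.3 Proof of Lemma 5.5

We use the standard device of averaging over shifted grids. Let $b\ge2$ be an integer and set $j_0:=b^2+b$.

Divide the levels into consecutive runs of length $b$, and delete every $b$-th run. For one of the $b$ possible offsets, the deleted part of $E$ has mass at most $\mu(E)/b$. The remaining levels form slabs of at most $b^2$ consecutive levels, separated by gaps of $b$ levels.

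Consider a slab that meets $E$, with lowest level $j$. Tile the torus by cubes of side $2^{b-j}$ with a uniform random shift. Delete the indices of the slab whose support is not inside one open cube. Each index is deleted with probability $O(2^{-b})$, so some shift deletes only a fraction $O(2^{-b})$ of the mass.

After doing this for every slab, the total deleted mass is $O(\mu(E)/b)$. By Lemma 5.1, the deleted part of $a[E]$ has norm $\lesssim(\mu(E)/b)^{1/\pi}$.

Group the remaining indices by slab and by cube. The groups $E^i$ have the required neighbourhood property with $M=\lceil C2^{b+b^2}\rceil$.

For a point $x$ covered by a remaining support, let $j(x)$ be the highest level of such a support, and let $E^{i(x)}$ be its group. Any remaining index whose support contains $x$ either belongs to $E^{i(x)}$ or has level at most $j(x)-b$. Hence

$$\Big|\sum_ia[E^i](x)\Big|\le\big|a[E^{i(x)}](x)\big|+C\,2^{(j(x)-b)d/2}.$$

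The first term on the right has $L^\pi$-norm at most $(\sum_i\|a[E^i]\|_\pi^\pi)^{1/\pi}$. By (5.1), the second has norm $\lesssim2^{-bd/2}\mu(E)^{1/\pi}$. Taking $b$ large enough proves the lemma. $\square$
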